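# How Many Trees Does a Cascade Need? A Sharp Logarithmic Law for General Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khajavi and Kuh approximate a Gaussian vector by passing white noise through a cascade of linear tree transformations. We study the same construction for general densities, replacing the Cholesky factor of each tree by its conditional distribution functions.

We prove that cascades of $\ell$ trees are dense among densities on $n$ variables if and only if $2^\ell\ge n$. This holds in total variation, and in Kullback–Leibler (KL) divergence for targets at finite divergence from the noise. With one tree fewer, there are smooth targets on which no cascade improves on the noise in KL divergence. For finite-divergence models of treewidth $k$, the worst-case number of trees lies between $\lceil\log_2(k+1)\rceil$ and $\lceil\log_2k\rceil+4$, whatever the value of $n$. The approximating trees are smooth, but their conditioning deteriorates with the accuracy. If merely measurable trees are allowed, every continuous positive density is exactly a cascade of $14\lceil\log_2n\rceil+6$ trees.

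## I. Introduction

A tree model is built from functions of two variables, and the best one is found by the Chow–Liu algorithm [2]. On large graphs one tree is rarely accurate enough. Khajavi and Kuh [1] therefore treat a tree as a transformation and compose several of them. For Gaussian vectors they show that $n-1$ linear trees suffice, and they conjecture that greedy fitting converges to the target. Neither the Chow–Liu algorithm nor the cascade is tied to Gaussians. This raises the basic question about their framework: which distributions can a cascade reach, and with how many trees?

Related models do not suggest an answer. Simplified vine copulas [5] also combine bivariate functions along a sequence of trees. Mroz, Fuchs and Trutschnig [6] showed that, already in dimension three, these are nowhere dense in total variation and in KL divergence.

A cascade is also a normalizing flow whose layers are Bayesian networks [4], with one parent per node. Koehler, Mehta and Risteski [7] proved that three affine coupling layers are universal in Wasserstein distance, and singled out KL divergence as a harder problem. Their layers use functions of $n/2$ variables, and their construction is not universal in KL divergence [8]. Spantini, Bigoni and Marzouk [9] decompose transports of Markov random fields into low-dimensional maps, whose number grows with the graph.

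This paper answers the question for nonlinear trees. Put $L=\lceil\log_2n\rceil$.

1. Exactly $L$ trees are needed to approximate, in KL divergence, all densities at finite divergence from the noise. Only the last tree has to depend on the target (Theorem 3).
2. For such densities of treewidth $k$, the number is $\log_2k+O(1)$, independently of $n$ (Theorem 4). Up to a constant factor, each additional tree doubles the treewidth that a cascade captures.
3. Every continuous positive density is exactly a cascade of $14L+6$ measurable trees (Theorem 5). For $n\ge3$, no finite number of smooth trees achieves this (Theorem 6).
4. The logarithm comes from the orientation of the stages. If one stage is reversed, two trees give the approximation in item 1 for every $n$ (Theorem 8).

These are results on expressive power. The constructions store information in fine digits, an idea that goes back to Kolmogorov [10] and is used for flows in [7]. They are ill-conditioned, and their trees need not be subgraphs of the target's graph. We make no claim about belief propagation or about the Gaussian conjecture of [1].

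Section II describes trees as transformations. Section III proves the sharp threshold. Section IV gives the algorithm for bounded treewidth and states the exact representation. Section V discusses Gaussian targets and orientation, and Section VI concludes. The longer proofs are in the appendices.

*Notation.* We take $n\ge2$ and work on $I^n$, where $I=(0,1)$. The noise has the uniform density $u$, and $\mathcal D(p\|q)=\int p\log(p/q)$. Applying the normal distribution function to each coordinate transfers everything to $\mathbb R^n$ with standard Gaussian noise. Densities that agree almost everywhere are identified.

## II. Tree Approximation for General Densities

### A. Trees and treewidth

**Definition 1.** A *tree density* is
$$t(x)=\prod_{i=1}^n t_i(x_i\mid x_{\pi(i)}),$$
where $\pi$ is the parent map of a rooted forest and each $t_i$ is a positive, finite, Borel conditional density. Root factors have no conditioning variable. The tree is *smooth* if every $t_i$ is positive and $C^\infty$ on the closed square. A forest counts as a tree with some idle edges.

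**Definition 2.** A density $p$ has *width at most $k$* if
$$p(x)=\prod_v p(x_v\mid x_{A(v)})$$
for some rooted tree on the variables and sets $A(v)$ such that
$$|A(v)|\le k,\qquad A(\text{root})=\emptyset,\qquad A(v)\subseteq A(v^-)\cup\{v^-\}.$$
Here $v^-$ is the parent of $v$.

Every density that factors over the cliques of a graph of treewidth $k$ has this form: take the elimination tree of a triangulation [15]. By the chain rule, every density has width at most $n-1$.

### B. Tree approximation as a transformation

The Rosenblatt map [3] of a tree density is
$$R_t(x)_i=\int_0^{x_i}t_i(s\mid x_{\pi(i)})\,ds .$$
It is a bijection of $I^n$ that carries $t$ to $u$. For a Gaussian tree in Gaussian coordinates, it is the sparse inverse Cholesky factor used in [1].

**Definition 3.** The *cascade* of the trees $t^1,\dots,t^\ell$ is the law of $R_{t^1}^{-1}\cdots R_{t^\ell}^{-1}(W)$, where $W\sim u$. Its density is
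$$q(x)=\prod_{j=1}^{\ell}t^j(y^{j-1}),\qquad y^0=x,\quad y^j=R_{t^j}(y^{j-1}).\tag{1}$$

By induction, $y_i^j$ and the $i$-th factor of $t^j(y^{j-1})$ depend on a set of at most $2^j$ coordinates of $x$, and this set grows with $j$. Hence
$$q(x)=\prod_{i=1}^n\psi_i(x_{V_i}),\qquad |V_i|\le2^\ell,\quad 0<\psi_i<\infty.\tag{2}$$

## III. The Depth of a Universal Cascade

We begin with targets that short cascades cannot detect.

**Lemma 1.** Let $1\le k\le n-1$ and $C>0$. There is a smooth positive density $p$ of width at most $k$, with $\mathcal D(p\|u)>C$, such that every cascade $q$ with $2^\ell\le k$ satisfies
$$\mathcal D(p\|q)=\mathcal D(p\|u)+\mathcal D(u\|q).$$
Moreover, $p$ is not a limit of such cascades in total variation.

*Proof.* Fix an integer $M>e^C$. Approximate the periodic indicator of $[0,1/M)$ by a smooth positive function of period one. Divide this function by the average of its $M$ translates by multiples of $1/M$, and call the result $g$. The translates of $g$ average to one at every point, and $\int_0^1g\log g$ can be made arbitrarily close to $\log M$. Put
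$$p(x)=g(x_1+\dots+x_{k+1}).$$

Let $\langle\cdot\rangle$ denote the average over translations of the first $k+1$ coordinates by multiples of $1/M$, modulo one. Each factor in (2) ignores one of these coordinates, and averaging $p$ in that coordinate gives one. Thus $\langle p\rangle=1$ and
$$\langle p\log q\rangle=\langle\log q\rangle.\tag{3}$$
It follows that
$$\langle p\log(p/q)-p+q\rangle=\langle p\log p-p+1\rangle+\langle q-1-\log q\rangle .$$
All three integrands are nonnegative, and integration gives the identity.

If such cascades converged to $p$ in total variation, a subsequence would converge almost everywhere. Then (3) would give $\langle(p-1)\log p\rangle=0$, forcing $p=u$. ∎

For the upper bounds, we use the early trees to pass labels between nodes.

**Definition 4.** A *reading schedule* of $r$ rounds consists of forests $\pi_1,\dots,\pi_r$ and sets
$$\{i\}=K_i^0\subseteq\dots\subseteq K_i^r,\qquad K_i^j\subseteq K_i^{j-1}\cup K_{\pi_j(i)}^{j-1}.$$
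A root of $\pi_j$ gains nothing in round $j$. We say that node $i$ *knows* $K_i^j$ after round $j$, and we write $K_i=K_i^r$.

Let $p$ be as in Definition 2 and let $m\ge2$ be a power of two. Give $x_i$ the label $c_i=\lfloor mx_i\rfloor$, and set
$$P_m(c)=\prod_v\Pr\nolimits_p(c_v\mid c_{A(v)}).$$
Conditional laws given null events are chosen arbitrarily.

**Lemma 2.** Suppose that $\mathcal D(p\|u)<\infty$ and that, under every $P_m$, the vectors $c_{K_1},\dots,c_{K_n}$ form a Markov tree. Then there are cascades $q_m$ of $r+1$ smooth trees with $\mathcal D(p\|q_m)\to0$. The first $r$ trees depend only on $m$ and the schedule.

*Proof.* We first describe discontinuous ideal maps. After round $j$, the range of coordinate $i$ is cut into $m^{|K_i^j|}$ equal cells, indexed by the values of $c_{K_i^j}$. The coordinate lies in the cell of the true labels. Its relative position in that cell is the fractional part $\xi_i=\{mx_i\}$.

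To perform round $j$, put $N=m^{|K_i^{j-1}|}$ and $M=m^{|K_i^j\setminus K_i^{j-1}|}$. The cell of the parent's value $s$ determines the new labels. Encode them as $e(s)\in\{0,\dots,M-1\}$ and apply
$$g(y;s)=\frac1N\left(\lfloor Ny\rfloor+\frac{e(s)+\{Ny\}}{M}\right).\tag{4}$$

This is $y/M$ plus a nondecreasing step function with values in $[0,1-1/M]$. Replace the step function by a smooth nondecreasing one that runs from $0$ to $1-1/M$, changing it only within $\delta$ of the grid points. Interpolate in $s$ by a smooth partition of unity, again only within $\delta$ of the grid points. The result is the distribution function of a smooth conditional density that is at least $1/M$. These conditional densities define the first $r$ trees.

Let $B$ be the set where some $\xi_i$ is within $\delta m^n$ of $0$ or $1$. Choose $\delta$ so that $u(B)\le e^{-m}$. Outside $B$ the smooth and ideal trajectories coincide. Put $N_i=m^{|K_i|}$. The product of the first $r$ factors in (1) is everywhere at least $\prod_i(m/N_i)$.

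The last tree has the graph of the Markov tree, with transition probabilities $P_m(a\mid a')$ between cells. Its factors are
$$t_i(y\mid s)=\frac1m+\Big(1-\frac1m\Big)\sum_{a,a'}\chi_{a'}(s)\,P_m(a\mid a')\,\beta_a(y).$$
Here $\beta_a$ is a smooth density supported in cell $a$, and $(\chi_{a'})$ is a smooth partition of unity. We require $\beta_a\ge N_i$ and $\chi_{a'}=1$ on their respective cells, except within $\delta$ of the ends. A root uses its marginal law.

Let $p_m(x)=m^nP_m(c(x))$. Multiplying the factors gives
$$q_m\ge m^{-n^2}\ \text{ everywhere},\qquad q_m\ge(1-1/m)^np_m\ \text{ outside }B.$$
Since $p_m\le m^n$,
$$\mathcal D(p\|q_m)\le\mathcal D(p\|p_m)+n\log\frac m{m-1}+p(B)(n^2+n)\log m.\tag{5}$$
Data processing gives $p(B)\le(\mathcal D(p\|u)+\log2)/m$, so the last two terms tend to zero.

Let $H(A)$ be the divergence of the marginal $p_A$ from uniform, and let $H_m(A)$ be the same quantity for its histogram. These are finite. Also $H_m(A)\uparrow H(A)$, because divergence is continuous along refining partitions that generate the Borel sets [16]. With $\Delta_m=H-H_m$,
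$$\mathcal D(p\|p_m)=\sum_v\big[\Delta_m(A(v)\cup\{v\})-\Delta_m(A(v))\big]\to0.\qquad∎$$

**Theorem 3 (The sharp threshold).** The following are equivalent.

- (a) $2^\ell\ge n$.
- (b) For every $p$ with $\mathcal D(p\|u)<\infty$, the infimum of $\mathcal D(p\|q)$ over cascades of $\ell$ trees is zero.
- (c) Cascades of $\ell$ trees are dense in total variation among all densities.

For $\ell=L$, the approximating sequence in (b) can use smooth trees, with its first $L-1$ trees independent of $p$.

*Proof.* Assume (a), and split the nodes into two nonempty groups of size at most $2^{L-1}$. Run a knockout tournament in each group, in which the winner of a match copies what the loser knows. After $L-1$ rounds each champion knows its whole group.

Join the two champions, and attach every other node to its champion. Each leaf's vector is a function of its champion's vector, so the vectors form a Markov tree under every law. Lemma 2 gives (b) and the last assertion. Any surplus trees are taken to be $u$.

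Bounded densities are dense in total variation, so (b) implies (c) by Pinsker's inequality. Finally, (c) implies (a) by Lemma 1 with $k=n-1$. ∎

**Remark.** For $n\ge3$, the nonlinear version of the greedy algorithm of [1] never moves on the target of Lemma 1 with $k=n-1$. Optimizing $L-1$ trees jointly also gains nothing, while $L$ trees bring the divergence arbitrarily close to zero.

## IV. Algorithm

### A. Models of bounded treewidth

In a model of width $k$, every node needs up to $k$ labels. Reading them one at a time would take $k$ rounds. Instead, a few marked nodes collect their labels with the help of their descendants. The doubling step is the pointer jumping of parallel algorithms [11].

---

**Cascade algorithm for width $k\ge1$**

- *Marking.* In the tree of Definition 2, mark the root. Also mark every node $z$ whose depth is a positive multiple of $k$ and which starts a downward path of $k$ nodes. Fix one such path and call its last node $w(z)$. For any node $v$, let $v^*$ be its nearest marked ancestor, possibly $v$ itself.
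- *Collection (one round).* For each marked $z$ other than the root, the nodes of its path read the members of $A(z)$, at most one each.
- *Doubling.* For $j=0,\dots,\lceil\log_2k\rceil$, each $v$ copies the knowledge of its ancestor at distance $2^j$, provided that ancestor lies on the path from $v^*$ to $v$.
- *Broadcast (one round).* If $v^*$ is not the root and $v\ne w(v^*)$, then $v$ copies $A(v^*)$ from $w(v^*)$.
- *Output.* Convert the schedule to trees and add the last tree, as in Lemma 2.

---

**Theorem 4 (The treewidth law).** Let $1\le k\le n-1$. Every density $p$ of width at most $k$ with $\mathcal D(p\|u)<\infty$ is a KL limit of cascades of $\lceil\log_2k\rceil+4$ smooth trees. Some smooth positive densities of width at most $k$ require at least $\lceil\log_2(k+1)\rceil$ trees.

*Proof.* The lower bound is Lemma 1. For the upper bound we check the algorithm.

The chosen paths are disjoint. Those starting at the same depth lie in different subtrees, and the others occupy different ranges of depth. Every node $v$ on the path of $z$ has $v^*=z$. During collection and doubling, nodes read strict ancestors. During the broadcast, the nodes being read do not read. So every round is a forest.

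If $v$ has depth at least $k-1$, then among its ancestors at distances $k-1,\dots,2k-2$, one has depth divisible by $k$. That ancestor is marked. Hence the path from $v^*$ to $v$ always has fewer than $2k$ nodes.

After doubling, $v$ therefore knows everything known on that path after collection. In particular $w(z)$ knows $A(z)$, so the broadcast is legal. After $\lceil\log_2k\rceil+3$ rounds in total,
$$K_v=A(v^*)\cup\{\text{nodes on the path from }v^*\text{ to }v\}.$$

Induction along this path gives $A(v)\cup\{v\}\subseteq K_v$. If $v$ is unmarked, then $K_v\setminus\{v\}=K_{v^-}$. If $v$ is marked and is not the root, then $K_v\setminus\{v\}=A(v)\subseteq K_{v^-}$. In both cases
$$A(v)\subseteq K_v\setminus\{v\}\subseteq K_{v^-}.$$

Generate the labels from the root downward under $P_m$. The conditional law of $c_{K_v}$, given everything generated earlier, depends only on $c_{K_{v^-}}$. The vectors form a Markov tree, and Lemma 2 applies. ∎

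### B. Exact representation

The map (4) is not onto, and closing its gaps leaves an error. This error can be removed at the cost of a constant factor in depth.

**Theorem 5.** Every continuous positive density on $I^n$ equals, almost everywhere, a cascade of $14L+6$ trees.

The proof is in Appendix A. The density need not be bounded or have finite divergence. Every stage is the increasing Rosenblatt map of a tree density as in Definition 1. By Lemma 1, the order $\log n$ is optimal.

**Theorem 6.** For $n\ge3$, some smooth positive density on $[0,1]^n$ is not a cascade of any finite number of smooth trees.

The proof is in Appendix B.

### C. Complexity

Evaluating (1) takes $O(n\ell)$ evaluations of bivariate functions. The cascade of Theorem 3 has only $2n-3$ active edges. In Theorem 4, the last tree is specified by at most $nm^{k+1}$ probabilities, as many as the discretized model itself. The coordinates must carry on the order of $k\log_2m$ binary digits of labels.

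### D. Example with 4 nodes

Take $m=2$. In the ideal first stage, node 1 reads node 2 and node 3 reads node 4:
$$y_1=\frac{2c_1+c_2+\xi_1}{4},\quad y_2=x_2,\quad y_3=\frac{2c_3+c_4+\xi_3}{4},\quad y_4=x_4 .$$
The Jacobian is $1/4$. The second tree is the path $2-1-3-4$. Its middle pair has density $16P(c)$, for an arbitrary law $P$ on four bits. Each leaf is uniform on the half interval named by its neighbor, which contributes a factor $2$. The product is $16P(c)$, an arbitrary histogram on the $16$ cells.

## V. Discussion

### A. Gaussian targets

Nonlinear stages help even for the targets studied in [1].

**Corollary 7.** Every nonsingular centered Gaussian is a KL limit of cascades of $L$ smooth trees. If its precision matrix has no zero entry, more than $\frac12\log_2n$ trees are necessary. For almost every covariance matrix, at least $n/2$ trees are necessary if they must be linear.

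*Proof.* The first claim follows from Theorem 3.

If $\ell\ge1$ and $4^\ell\le n$, then $n\binom{2^\ell}2<\binom n2$, so some pair $i,j$ lies in none of the sets in (2). This pair is conditionally independent under $q$. The chain rule gives $\mathcal D(p\|q)\ge I_p(X_i;X_j\mid\text{rest})$, and the minimum of this quantity over all pairs is positive.

In a linear cascade, all diagonal scalings can be moved to one end. For each choice of trees, the covariance then depends rationally on at most $n+\ell(n-1)$ parameters. If $\ell<n/2$, this is less than $n(n+1)/2$, so these covariances and their limits lie in a proper algebraic set. ∎

### B. Reversing one stage

**Theorem 8.** For every $n$, each $p$ with $\mathcal D(p\|u)<\infty$ is a KL limit of laws of $R_{t^1}R_{t^2}^{-1}(W)$, where $t^1,t^2$ are smooth trees on the path $1-2-\dots-n$.

*Proof.* Define $y=G(x)$ successively by $y_1=x_1$ and $y_i=g_i(x_i;y_{i-1})$. Here $g_i$ is the smoothed map (4) that copies $c_1,\dots,c_{i-1}$ from the *new* value $y_{i-1}$. Then $G^{-1}(y)_i=g_i^{-1}(y_i;y_{i-1})$, so $G^{-1}=R_{t^1}$ for a smooth tree $t^1$.

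The model density is $t^2(Gx)\prod_i\partial_1g_i(x_i;y_{i-1})$. The vectors $(c_1,\dots,c_i)$ form a Markov chain under every law. Choose $t^2$ as in Lemma 2, with $K_i=\{1,\dots,i\}$. The proof of (5) is unchanged. ∎

## VI. Conclusion

Nonlinear tree cascades become universal at exactly $\lceil\log_2n\rceil$ trees. For finite-divergence models of bounded treewidth, their depth does not grow with the graph at all. Two questions remain open. We do not know whether bounded degree alone gives bounded depth, for example on grids. We also do not know how the depth grows when the tree densities must have bounded derivatives.

## Appendix A. Proof of Theorem 5

Call an increasing homeomorphism of $I$ a *gate* if it and its inverse preserve null sets. A *stage* is a Borel map $y_i=g_i(x_i;x_{\pi(i)})$ along a forest, with every $g_i(\cdot;s)$ a gate. Gates are absolutely continuous with almost everywhere positive derivative, so every stage is some $R_t$.

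It suffices to carry $p$ to $u$ in $14L+6$ stages. A stage without edges merges with the next stage and costs nothing. When a parent's value lies in a null set on which we have not defined the gate, we use the identity.

The plan is to absorb the fine variation of $p$ into a Jacobian, so that only finitely many digits matter at each point. We then gather those digits without error.

### A.1 Gathering labels exactly

A *mesh* is a countable family of disjoint open intervals in $I$, called cells, of total length one. It is *dense* if its cells are ordered like $\mathbb Q$. The gaps of the Cantor set form a dense mesh $\mathcal Q$. Inserting a scaled copy of $\mathcal Q$ in every cell of a mesh gives its *dense refinement*. An order isomorphism between two dense meshes, applied affinely on each cell, extends to a gate.

**Lemma 9.** Suppose two coordinates carry dense meshes with labeled cells, each label occurring infinitely often. There are three stages on these coordinates after which the first coordinate's cell determines both old labels. The stages permute the product cells and preserve relative positions within cells. Each pair of labels corresponds to infinitely many new cells.

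*Proof.* We use slides, as in Abért [14]. Index both meshes by $\mathbb Q$ and color $(a,b)$ by its pair of labels. The first two stages are
$$a'=a+\varphi(b),\qquad b'=b+\psi(a').$$

Enumerate the triples consisting of a row $b'$, a rational open interval $J$, and a color. For each triple, choose $a'\in J$ at which $\psi$ is still undefined. Choose $(a,b)$ of the given color with $\varphi(b)$ still undefined. Both choices are possible because only finitely many values have been assigned. Set $\varphi(b)=a'-a$ and $\psi(a')=b'-b$. At the end, set all unassigned values to zero.

Every color is now dense in every row. Fix one coloring of $\mathbb Q$ in which all these colors are dense. The back-and-forth argument gives, for each row, an increasing bijection of $\mathbb Q$ that carries its coloring to the fixed one. These bijections, controlled by $b'$, form the third stage. ∎

A tournament of these operations lets one chosen node learn all $n$ labels in $3L$ stages.

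### A.2 Digits

Describe $x_i$ by the index $\alpha_i\in\mathbb Q$ of its cell in $\mathcal Q$ and its relative position $\xi_i$ in that cell. Put
$$\rho_i=1+\lfloor|\alpha_i|\rfloor,\qquad\rho=\max_i\rho_i,\qquad f=\log p.$$
From now on $k\ge1$ indexes scales. The set $\{\rho\le k\}$ has compact closure in $I^n$. Choose $d_k\ge1$ so that $f$ differs by at most $4^{-k}$ between points of this set at sup-distance at most $3\cdot2^{-d_k}$. Define
$$N_0=1,\qquad N_k=(k+1)\,2^{d_k}N_{k-1}^{\,n+1}.$$

We will code each $\xi_i$ by a sequence in $\mathbb Z^{\mathbb N}$. Divide the positions into consecutive *levels*. Level $k$ contains, in this order:

- $d_k$ padding digits;
- $n$ *mask* digits;
- $N_k^n$ *table* digits, indexed by $(\mathbb Z/N_k)^n$.

The *$k$-prefix* consists of all digits before the masks of level $k$. For a sequence $S$, let $\tau_k(S)\in(\mathbb Z/N_k)^n$ be the residues of its level-$k$ masks. Let $A_k(S)\in\{0,\dots,2^k-1\}$ be the residue modulo $2^k$ of the level-$k$ table digit with index $\tau_k(S)$. Set
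$$a(S)=\sum_k4^{-k}A_k(S)\in[0,1].$$

For a position $\nu$ in level $k$, put $b_\nu=N_k+8$ and $w_\nu=2^\nu b_\nu$. Let $\lambda_\nu$ spread mass $1-2^{-\nu}$ uniformly over the integers of $[-w_\nu,w_\nu)$, and give positive mass to every other integer. Define the probability measures
$$\lambda=\bigotimes_\nu\lambda_\nu,\qquad\lambda'\propto e^a\lambda .$$

Order $\mathbb Z^{\mathbb N}$ lexicographically. Both measures are atomless with full support. Their distribution functions therefore identify this space, preserving order and measure, with $I$ minus a countable set. Code $\xi_1$ using $\lambda'$ and every other $\xi_i$ using $\lambda$, and call the codes $S^i$. Fixing $d$ initial digits gives an interval of length at most $2^{-d}$ for $i\ge2$, and at most $3\cdot2^{-d}$ for $i=1$.

A *small shift* is a map $S'_\nu=S_\nu+v_\nu(S_1,\dots,S_{\nu-1})$ with integers $|v_\nu|\le b_\nu$. It is an increasing bijection, and its inverse is also a small shift. Call a digit *central* if its absolute value is less than $w_\nu-b_\nu$.

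**Lemma 10.** The image of $\lambda$ under a small shift is equivalent to $\lambda$. Its density at $S'$ is $\prod_\nu\lambda_\nu(S_\nu)/\lambda_\nu(S'_\nu)$, and every central digit of $S'$ contributes the factor one.

*Proof.* The partial products are the likelihood ratios on initial segments. If $S'_\nu$ is central, both $S_\nu$ and $S'_\nu$ lie in the flat part of $\lambda_\nu$. Also $\lambda(|S_\nu|\ge w_\nu-2b_\nu)=O(2^{-\nu})$. By Borel–Cantelli, the partial products are eventually constant and positive, almost surely under both measures. When likelihood ratios converge to a finite limit almost surely under the numerator measure, that measure is absolutely continuous and the limit is its density [17]. ∎

Thus small shifts applied inside the cells of $\mathcal Q$ are gates. They may depend on the cell and on one parent coordinate.

### A.3 Absorbing the fine variation

*Messages.* For $i\ge2$, let $\mu_{k,i}\in\mathbb Z/N_k$ encode the following data:

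- $\min(\rho_i,k+1)$;
- $\lfloor2^{d_k}z\rfloor$, where $z$ is the left end of the interval specified by $\alpha_i$ and the $k$-prefix of $S^i$;
- if $k>1$, the values $\tau_{k-1}(S^i)$ and $\mu_{k-1,i}$.

The choice of $N_k$ leaves room for these data. They depend only on $\alpha_i$ and the $k$-prefix of $S^i$. Put $\mu_{k,1}=0$, $\mu_k=(\mu_{k,i})_i$, and
$$\omega_k(x)=(\alpha_1,\ k\text{-prefix of }S^1,\ \mu_k).$$
Then $\omega_k$ determines $\omega_{k-1}$ and $\min(\rho,k+1)$. It also determines $x$ to within $3\cdot2^{-d_k}$.

On $\{\rho\le k\}$, let $f_k(x)$ be the infimum of $f$ over the points with the same $\omega_k$, rounded down to a multiple of $4^{-k}$. The $f_k$ increase with $k$, and $0\le f-f_k\le2\cdot4^{-k}$. Put $F_k=4^k(f_k-f_{k-1})$ on $\{\rho<k\}$ and $F_k=0$ elsewhere. Then $F_k\in\{0,\dots,8\}$ is a function of $\omega_k$, and
$$f=f_s+\sum_{k>s}4^{-k}F_k\qquad\text{whenever }s\ge\rho.\tag{6}$$

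*Delivering the messages.* The digits already hold data, so we use them and then restore them, as in catalytic computation [12]. Residues are added through their representatives in $[0,N_k)$, at all levels simultaneously.

Let $E$ be the edge-free stage in which each node $i\ge2$ adds $\mu_{k,i}$ to its own $i$-th mask digit of level $k$.

Define $U$ as follows. Nodes $2,\dots,n$ run a tournament in which each winner adds the loser's mask residues to its own masks. Node 1 then adds the champion's mask residues to its masks. Finally the tournament is undone. All these operations are small shifts, and each of $U,U^{-1}$ takes at most $2L+1$ stages.

The net effect of $U$ is to add the representative of $\sum_{i\ge2}\tau_k(S^i)$ to the masks of node 1. Hence
$$T=U^{-1}E^{-1}UE$$
changes only the masks of node 1. At level $k$ it adds a vector $\theta_k\equiv\mu_k\pmod{N_k}$. This vector is determined by $\mu_k$ and the $\tau_k(S^i)$ for $i\ge2$, and therefore by $\mu_{k+1}$.

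*Updating the tables.* Write $\tilde S=S^1+\theta$. Since $\mu_k$ determines $\theta_1,\dots,\theta_{k-1}$, there is a function $\tilde F_k$ with
$$F_k=\tilde F_k(\alpha_1,\ k\text{-prefix of }\tilde S,\ \mu_k).$$
Set it to zero on arguments that do not occur.

Node 1 sees only the masked message, so it tries every possible mask. This resembles the shifted truth tables of [13]. Let $H$ add
$$\tilde F_k\big(\alpha_1,\ k\text{-prefix of }\tilde S,\ \tau_k(\tilde S)-\sigma\big)$$
to the level-$k$ table digit of node 1 with index $\sigma$, for all $k$ and $\sigma$. This is an edge-free small shift.

The map $\Theta=T^{-1}HT$ takes at most $8L+4$ stages and changes only table digits of node 1. With the cells and the other coordinates fixed, it is a small shift. Because $\tau_k(\tilde S)-\tau_k(S^1)=\mu_k$, the table digit with index $\tau_k(S^1)$ increases by exactly $F_k(x)$.

*The new density.* Let $y=\Theta x$, and let $S,S'$ be the codes of $x_1,y_1$. By Lemma 10 and the definition of $\lambda'$, the image of $p$ has density
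$$p_1(y)=p(x)\,e^{a(S)-a(S')}\prod_\nu\frac{\lambda_\nu(S_\nu)}{\lambda_\nu(S'_\nu)}.\tag{7}$$

Let $r(S')$ be the least $r$ such that, for all $k>r$, the level-$k$ digits of $S'$ are central and $A_k(S')\ge8$. Positions in level $k$ have $\nu\ge k$, so $2^k$ divides $w_\nu$ and $\lambda(A_k<8)\le9\cdot2^{-k}$. Hence $r$ is finite almost everywhere.

We have $A_k(S')\equiv A_k(S)+F_k\pmod{2^k}$, and a wraparound would leave a residue below $8$. Thus $A_k(S')=A_k(S)+F_k$ for $k>r$. For $s=\max(r,\rho)$, the infinite tails in (6) and (7) cancel:
$$\log p_1(y)=f_s(x)+\sum_{k\le s}4^{-k}\big(A_k(S)-A_k(S')\big)+\sum_{\nu\text{ in levels}\le s}\log\frac{\lambda_\nu(S_\nu)}{\lambda_\nu(S'_\nu)}.\tag{8}$$

The digits of $x$ in levels at most $s$ can be recovered successively from the cells and those digits of $y$. So $p_1(y)$ is determined by $s$, the cells of $y$, and the digits of $y$ in levels at most $s$.

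### A.4 Reduction to one tree

First, gather the labels $\rho_i$ at node 1 by Lemma 9, using $3L$ stages. This permutes the product cells of $\mathcal Q$, has constant Jacobian on each, and preserves all digits. Call the new point $z$. Now $s$ is a function of $z_1$ alone.

Let $\mathcal M_s$ be the mesh whose cells are specified by a cell of $\mathcal Q$ and the digits in levels at most $s$. By (8), for fixed $z_1$ the density depends on each other coordinate only through its cell in $\mathcal M_{s(z_1)}$.

Second, use one star stage controlled by node 1. Every other node applies a gate that maps the dense refinement of $\mathcal M_{s(z_1)}$, affinely on cells, onto $\mathcal Q$. The density now has the form $h(y_1,c)$, where $c$ lists the cells of nodes $2,\dots,n$.

Third, run a tournament among nodes $2,\dots,n$, won by node 2. Before each match, replace the meshes of both players by their dense refinements, and label each new cell by the old cell containing it. Then apply Lemma 9. Throughout, the density has the form
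$$h(y_1,c)\prod_{i\text{ eliminated}}\psi_i(y_i,c),$$
where $c$ lists the cells of the remaining players. Indeed, after a round the old $c$ is a function of the new $c$. The Jacobian of each match depends only on the winner's new cell and the loser's new coordinate.

After at most $3L$ stages the density is
$$h(y_1,y_2)\prod_{i\ge3}\psi_i(y_i,y_2).$$
It is positive almost everywhere, so it is a tree density on the star centered at node 2. One more stage carries it to $u$. The total is at most
$$(8L+4)+3L+1+3L+1=14L+6.\qquad∎$$

## Appendix B. Proof of Theorem 6

We use Hilbert's classical count of Taylor coefficients. Fix $\ell$ and the forests. By (1), the Taylor polynomial of $q$ of degree $N$ at the center of the cube is a polynomial function of finitely many numbers. These are the derivatives, up to order $N+1$, of the $n\ell$ bivariate distribution functions at the points visited. There are at most $n\ell(N+2)^2$ of them.

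The Taylor polynomial has $\binom{N+n}n$ coefficients. For $n\ge3$ and large $N$ this number is larger, so the coefficients of every such cascade satisfy one fixed nontrivial polynomial equation.

The smooth positive densities form a Baire space in the $C^\infty$ topology. The map to Taylor coefficients is continuous and open, because the integral can be corrected away from the center. The equation therefore defines a closed nowhere dense set of densities. There are countably many choices of $\ell$ and forests, and by Baire's theorem these sets do not cover the space. ∎
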